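# The Memory Cost of the Conventional Forward View of TD(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

True online TD(λ) is exactly equivalent to a forward view, but not to the conventional one, whose λ-returns bootstrap from the weights being updated. We determine how closely an algorithm that reads an episode once can match the final weights of the conventional view. The setting is linear function approximation with $d$ features, $0<\lambda<1$ and $0<\gamma\le1$. If memory depends continuously on the data, then achieving error $O(\alpha^{p+1})$ in the step-size, at every fixed episode length, takes *exactly* $2d\binom{d+p-1}{p-1}$ real registers. We give a family of algorithms attaining every order, whose first member is true online TD(λ). Improving on its order takes $2d(d+1)$ registers, and an exact match takes as many registers as storing the history. Constant accuracy can also be expensive. Let $H=1/(1-\gamma\lambda)$. If $d\ge4$, $\lambda\le\gamma$, $\alpha\le1$ and $\alpha H$ is large, then even a randomized algorithm needs $\Omega(d\min\{\alpha H,2^{d/2}\})$ bits to reach a small fixed error, on episodes in which all weights stay bounded.

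## 1. Why the Choice of Forward View Matters

TD(λ) is usually explained through the λ-return algorithm (Sutton & Barto, 1998). With online updating, that algorithm visits the states of an episode in order. It computes each state's λ-return from the current weights and moves those weights toward it. Classical TD(λ) only approximates this procedure.

Van Seijen and Sutton (2014) obtained an exact equivalence after making two changes to the forward view. They truncated the λ-return at the present time, and they evaluated each later state with the weights held when that state was reached. The first change is plainly needed during an episode, because the future is unknown. The second has no such justification. Once the episode ends, all the data have been seen, and a better eligibility trace might reproduce the conventional weights at that point. Failing that, it might come much closer than true online TD(λ) does.

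We show what such an improvement costs. First we extend true online TD(λ) to a family whose traces are polynomials and whose $p$-th member has error $O(\alpha^{p+1})$. Then we find the exact number of continuous registers needed for each order. Each further order raises the exponent of $d$ by one, so true online TD(λ) already has the best order available with subquadratic memory. Finally, we fix the step-size and construct episodes on which constant accuracy takes memory proportional to the trace horizon, up to horizons exponential in $d$.

## 2. Problem Setting and Notation

This section defines the weights to be matched and the way memory is counted. Vector norms are Euclidean.

### 2.1. The Conventional Forward View

An episode is a sequence $\phi_0,R_1,\phi_1,\dots,R_T,\phi_T$ with $\phi_k\in\mathbb R^d$, $\|\phi_k\|\le1$, $|R_k|\le1$ and $\phi_T=0$. Any finite collection of episodes can be generated by a finite Markov reward process. Throughout, $0<\lambda<1$ and $0<\gamma\le1$, and
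$$\beta=\gamma\lambda,\qquad c=\gamma(1-\lambda),\qquad H=1/(1-\beta).$$
Note that $c+\beta\le1$, so $c\le1/H$.

The λ-return at time $k$, computed from weights $w$, is $\rho_k+w^\top q_k$, where $\rho_T=0$, $q_T=0$ and
$$\rho_k=R_{k+1}+\beta\rho_{k+1},\qquad q_k=c\,\phi_{k+1}+\beta q_{k+1}.\tag{1}$$
The *conventional forward view* starts from $w_0=\theta_0$ and performs
$$w_{k+1}=w_k+\alpha\big[\rho_k+w_k^\top(q_k-\phi_k)\big]\phi_k.\tag{2}$$
This is the linear form of the λ-return algorithm with online updating in Sutton and Barto (1998, Chapter 7). Later work uses the name "online λ-return algorithm" for the forward view of true online TD(λ), which is different from (2).

The data after time $t$ affect $w_t$ only through $(\rho_t,q_t)$. We write $W_t(z,\psi)$ for the value of $w_t$ when (1) is started from $(\rho_t,q_t)=(z,\psi)$. It is a polynomial in $(z,\psi)$, determined by the history up to time $t$. Truncating all λ-returns at time $t$ gives $W_t(0,\phi_t)$, and $W_T(0,\phi_T)=w_T$.

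### 2.2. Memory and Order

An algorithm reads the episode once. For every $t$, its final output is a function of its memory at time $t$, of $\phi_t$, and of the later data. It may use $t,\alpha,\gamma,\lambda$ and $\theta_0$ free of charge. Scratch space within a step is not counted.

An algorithm is *continuous* if its memory at time $t$ is a vector of real registers that depends continuously on the history. Its output rule may be arbitrary. Continuity prevents it from packing many numbers into the digits of one register. Our bounds on bits do not assume continuity.

The *error* is the distance from the final output to $w_T$. An algorithm has *order $p$* if, for each fixed $T$, its worst-case error is $O(\alpha^{p+1})$ as $\alpha\to0$. Define
$$N(d,p)=2d\binom{d+p-1}{p-1}.$$

### 2.3. Earlier Work on Forward Views

Off-line TD(λ) matches the off-line λ-return algorithm (Sutton & Barto, 1998), and it follows that online TD(λ) has order 1. Van Seijen et al. (2016) prove a similar small-step agreement between TD(λ) and the true online forward view. Cichosz (1995) and van Seijen (2016) implement truncated λ-returns by delaying updates and buffering feature vectors. Van Seijen and Sutton (2015) use a $d\times d$ matrix to replay experience with refreshed targets. We know of no earlier memory lower bound for (2).

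The closest precursor of our algorithm is due to van Hasselt and Sutton (2015), who write the final weights as an affine function of an unknown scalar outcome. In (2) the unknown includes the vector $q_t$, and the dependence on it is polynomial.

The lower bounds borrow three standard techniques: the Borsuk–Ulam argument for nonlinear widths (DeVore, Howard & Micchelli, 1989), a maximal-rank argument from accessibility theory (see Jakubczyk & Sontag, 1990), and the information bound for random access codes (Ambainis et al., 2002).

## 3. Higher-Order True Online TD(λ)

We first give the algorithm and then bound its distance from the conventional view.

### 3.1. The Algorithm

The algorithm keeps a reference vector $u$ and two $\mathbb R^d$-valued polynomials $a,b$ in a variable $\psi\in\mathbb R^d$. They represent the approximation
$$W_t(z,\psi)\approx u+a(\psi)+(z+u^\top\psi)\,b(\psi).\tag{3}$$
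Let $[f]_p$ denote $f$ with all terms of degree at least $p$ removed.

**Algorithm 1** (order $p$). Initialize $u=\theta_0$ and $a=b=0$. For each transition $(\phi,R,\phi')$:

1. Set $a\leftarrow[a+\alpha(a^\top\psi-(u+a)^\top\phi)\phi]_p$ and $b\leftarrow[b+\alpha(1+b^\top\psi-b^\top\phi)\phi]_p$.
2. Set $a\leftarrow a+(R+c\,u^\top\phi')b$, then $b\leftarrow\beta b$. Substitute $c\phi'+\beta\psi$ for $\psi$ in both.
3. Let $\Delta=a(\phi')+(u^\top\phi')b(\phi')$, and output $\theta=u+\Delta$.
4. Set $a\leftarrow[a-\Delta-(\Delta^\top\psi)b]_p$ and $u\leftarrow\theta$.

Line 1 applies (2), line 2 applies (1), and line 4 rewrites (3) around a new reference vector. Without the truncations, (3) would be an identity.

The two polynomials have $N(d,p)$ coefficients in total. A step costs $O(pN(d,p))$ operations if the substitution is done one variable at a time by Horner's rule. The *fixed-reference variant* omits line 4. It keeps $u=\theta_0$ and therefore uses exactly $N(d,p)$ registers.

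For $p=1$, Algorithm 1 is true online TD(λ). To see this, suppose that step $t$ starts with $u=\theta_t$, $b=\beta e_{t-1}$ and $a=-vb$, where $v=\theta_{t-1}^\top\phi_t$. (Take $e_{-1}=0$ and $\theta_{-1}=\theta_0$.) Line 1 turns $b$ into
$$e_t=\beta e_{t-1}+\alpha(1-\beta e_{t-1}^\top\phi_t)\phi_t,$$
and line 3 gives
$$\theta_{t+1}=\theta_t+(R_{t+1}+\gamma\theta_t^\top\phi_{t+1}-v)e_t+\alpha(v-\theta_t^\top\phi_t)\phi_t.$$
These are the updates of van Seijen and Sutton (2014). Line 4 restores the supposed form.

### 3.2. Agreement with the Conventional Forward View

**Theorem 1** *There is a constant $K$, depending only on $\beta$, such that for all $d,p,t$ and $\alpha\le1/K$, Algorithm 1 satisfies*
$$\|\theta_t-W_t(0,\phi_t)\|\le(1+\|\theta_0\|)\,t\,(K\alpha)^{p+1}e^{K\alpha t}.$$
*The fixed-reference variant satisfies the same bound for $t\le T$, with $K$ depending also on $T$. Both have order $p$.*

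In particular, Algorithm 1 stays within $O(\alpha^p)$ for $O(1/\alpha)$ steps, the time scale on which learning takes place.

**Proof** For a polynomial $f$, put $\|f\|_s=\sum_j|f_j|s^j$, where $|f_j|$ is the operator norm of the symmetric multilinear map giving its degree-$j$ part. Take $s=\sigma/\alpha$, where $\sigma<1-\beta$ is chosen below, and assume $\alpha\le\sigma^2$. Then $1/s\le\sigma$. We use three facts.

- Truncation does not increase the norm, and multiplication by $\psi$ costs at most a factor $s$.
- The substitution in line 2 does not increase the norm. Its result has a nonconstant part of norm at most $(\beta+\sigma)\|f\|_s$, because $c+\beta s\le(\beta+\sigma)s$.
- If $\|\psi\|\le1$, the terms of degree at least $j$ contribute at most $s^{-j}\|f\|_s$ to $f(\psi)$.

Let $u_k,a_k,b_k$ be the values at the start of step $k$, and let $M_k=1+\max_{j\le k}\|u_j\|$. Constants $C$ depend only on $\beta$.

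Lines 1 and 2 give $\|b_{k+1}\|_s\le\beta(1+2\sigma)\|b_k\|_s+\alpha$. For small $\sigma$, therefore, $\|b\|_s\le C\alpha$ at all times. Through line 2, the norm of $a$ is at most
$$Q=(1+2\sigma)\|a_k\|_s+C\alpha M_k,$$
and so $\|\Delta\|\le Q+C\alpha M_k$. In line 4, the constant part of $a-\Delta$ has norm at most $\sigma Q+C\alpha M_k$. Its nonconstant part has norm at most $(\beta+\sigma)Q$. The term $(\Delta^\top\psi)b$ has norm at most $C\sigma\|\Delta\|$. Hence
$$\|a_{k+1}\|_s\le(\beta+C\sigma)\|a_k\|_s+C\alpha M_k.$$
Fix $\sigma$ so that $\beta+C\sigma\le(1+\beta)/2$. Then $\|a_k\|_s$ and $\|\Delta\|$ are at most $C\alpha M_k$, and $M_k\le M_0e^{C\alpha k}$. Without line 4 we have $M_k=M_0$ and $\|a_{k+1}\|_s\le Q$, which gives the same bounds with $C$ depending on $T$. All these estimates also hold just before truncation.

Now start (1) from $(\rho_t,q_t)=(0,\phi_t)$, so that $|\rho_k|\le H$ and $\|q_k\|\le1$. At each time $k$, evaluate the right side of (3) at $(\rho_k,q_k)$. At time $t$, do so before line 4, which gives $\theta_t$. These values obey (2), except that truncation adds an error of at most $C\alpha M_ts^{-p}$ per step. The update (2) is $(1+2\alpha)$-Lipschitz in $w_k$. The total error is thus at most $Ct\alpha^{p+1}\sigma^{-p}M_te^{2\alpha t}$. ∎

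## 4. The Memory Needed for Each Order

We now show that the fixed-reference variant cannot be improved by even one register. The first lemma identifies what the memory must retain. The second shows that this information has full dimension.

### 4.1. Two Lemmas

Fix $t$ and consider histories with $\phi_t=0$. Let $\rho_k^0,q_k^0$ solve (1) from $(\rho_t,q_t)=(0,0)$, and put
$$x_k=\beta^{t-k}\phi_k,\qquad g_k=\beta^{k-t}(q_k^0-\phi_k),\qquad r_k=\beta^{k-t}\rho_k^0+\theta_0^\top g_k.$$
The map from the history to $h=(x_k,r_k)_{k<t}\in\mathbb R^{(d+1)t}$ is linear and invertible, so we identify the two. Admissible histories fill a neighborhood of $0$. Each $g_k$ is linear in $x_0,\dots,x_{t-1}$.

Define vector polynomials in $\xi\in\mathbb R^d$ by $A_0=B_0=0$ and
$$\begin{aligned}A_{k+1}&=A_k+\big(r_k+(\xi+\alpha g_k)^\top A_k\big)x_k,\\ B_{k+1}&=B_k+\big(1+(\xi+\alpha g_k)^\top B_k\big)x_k.\end{aligned}\tag{4}$$
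Substituting $\rho_k=\rho_k^0+\beta^{t-k}z$ and $q_k=q_k^0+\beta^{t-k}\psi$ in (2) gives
$$W_t(z,\psi)=\theta_0+\alpha A_t(\alpha\psi)+\alpha(z+\theta_0^\top\psi)B_t(\alpha\psi).\tag{5}$$
Let $\Phi_\alpha(h)\in\mathbb R^{N(d,p)}$ list the coefficients of $[A_t]_p$ and $[B_t]_p$. It is polynomial in $(\alpha,h)$, so it is also defined at $\alpha=0$.

**Lemma 1** *Let $\alpha\le1/2$. Suppose that a deterministic algorithm has error at most $\epsilon$ on episodes of length $t+2$. If $h$ and $h'$ give it the same memory, then*
$$\|\Phi_\alpha(h)-\Phi_\alpha(h')\|\le C\epsilon/\alpha^p,$$
*where $C$ does not depend on $\alpha,h,h'$ or the algorithm.*

**Proof** Continue both histories with $R_{t+1}=z$, $\phi_{t+1}=f$ and $R_{t+2}=0$, and then terminate. By (2),
$$w_{t+2}=(I-\alpha ff^\top)\,W_t(z,cf).\tag{6}$$
The algorithm gives the same output for both histories. Their polynomials $W_t$ therefore differ by at most $4\epsilon$ whenever $|z|\le1$ and $\|\psi\|\le c$.

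All norms on polynomials of bounded degree are equivalent. Hence each coefficient of the difference, in the variables $(z+\theta_0^\top\psi,\psi)$, is $O(\epsilon)$. In (5), a degree-$j$ coefficient of $A_t$ or $B_t$ is multiplied by $\alpha^{j+1}$, and this is at least $\alpha^p$ for $j<p$. ∎

**Lemma 2** *For some $t$ depending only on $d$ and $p$, the derivative of $\Phi_0$ is surjective on a dense set of histories.*

**Proof** Let $\mathcal V$ be the space of pairs $(A,B)$ of vector polynomials, with terms of degree at least $p$ discarded. Give it the product
$$(A',B')(A,B)=\big(B'(\xi^\top A),\;B'(\xi^\top B)\big).$$
This product is associative and raises degrees. After adjoining a unit, every $1+v$ with $v\in\mathcal V$ is therefore invertible. At $\alpha=0$, (4) says that
$$1+\Phi_0(h)=P_h:=E_{t-1}\cdots E_0,\qquad E_k=1+(r_kx_k,x_k).$$

For a sequence $h$ of any length, admissible or not, let $\mathcal I(h)\subseteq\mathcal V$ be the image of $P_h^{-1}\,dP_h$. Its dimension is the rank of the derivative of $\Phi_0$ at $h$. If $hh'$ denotes $h$ followed by $h'$, the product rule gives
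$$\mathcal I(hh')=\mathcal I(h)+P_h^{-1}\mathcal I(h')P_h.\tag{7}$$

Choose $h_*$ for which $\mathcal I=\mathcal I(h_*)$ has maximal dimension. By (7) and maximality, $\mathcal I(h')\subseteq P_{h_*}\mathcal IP_{h_*}^{-1}$ for every $h'$. Taking $h'=h_*$ and comparing dimensions shows that the right side equals $\mathcal I$. So $\mathcal I$ contains every $\mathcal I(h')$.

Next apply (7) with $h$ a single step and $h'=h_*$. It gives $E^{-1}\mathcal IE\subseteq\mathcal I$ for every $E=1+(rx,x)$. Differentiating at $x=0$, with $r=0$, shows that $\mathcal I$ is closed under commutators with $(0,y)$ for all $y\in\mathbb R^d$.

Let $v=(rx,x)$ and $\ell=\xi^\top x$, so that $v^2=\ell v$. Varying a single step in the direction of $x$ shows that $\mathcal I$ contains
$$(1+v)^{-1}v=\sum_{j<p}(-\ell)^jv.$$
Scaling $x$ separates the terms of this sum, and varying $r$ separates the two components. Thus $\mathcal I$ contains $(\ell^jx,0)$ and $(0,\ell^jx)$ for all $x$ and $j\ge0$.

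For $j\ge1$, taking commutators with $(0,y)$ now gives
$$(\ell^jy,0)\in\mathcal I,\qquad \big(0,\ \ell^jy-\ell^{j-1}(\xi^\top y)x\big)\in\mathcal I.$$
Differentiating $(0,\ell^jx)$ with respect to $x$ in the direction $y$ gives
$$\big(0,\ \ell^jy+j\ell^{j-1}(\xi^\top y)x\big)\in\mathcal I.$$
Hence $(0,\ell^jy)\in\mathcal I$ as well. Powers of linear forms span all polynomials, so $\mathcal I=\mathcal V$.

Let $t$ be the length of $h_*$. Some maximal minor of the derivative of $\Phi_0$ is a nonzero polynomial, and it is therefore nonzero on a dense set. ∎

### 4.2. The Exact Register Count

We use the Borsuk–Ulam theorem in the following form: a continuous map from a sphere in $\mathbb R^N$ to $\mathbb R^{N-1}$ takes the same value at some pair of antipodal points.

**Theorem 2** *Fix $d,p\ge1$, $0<\lambda<1$, $0<\gamma\le1$ and $\theta_0$. There are $T$ and $c_0>0$ such that, for all sufficiently small $\alpha$, every continuous algorithm with fewer than $N(d,p)$ registers has error at least $c_0\alpha^p$ on some episode of length $T$. Consequently, the least number of registers of a continuous algorithm of order $p$ is exactly $N(d,p)$.*

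*A deterministic finite-memory algorithm of order $p$ needs $N(d,p)\log_2(1/\alpha)-O(1)$ bits.*

**Proof** Write $N=N(d,p)$, take $t$ from Lemma 2, and set $T=t+2$. Choose an interior admissible history at which $d\Phi_0$ is surjective. Through it, choose an $N$-dimensional affine subspace on which this derivative is invertible.

On a small closed ball $\mathcal B$ in that subspace, and for all small $\alpha$, the derivative of $\Phi_\alpha$ is uniformly close to this invertible map. Integrating along segments gives
$$\|\Phi_\alpha(h)-\Phi_\alpha(h')\|\ge c_1\|h-h'\|\qquad(h,h'\in\mathcal B),$$
with $\mathcal B$ and $c_1>0$ independent of $\alpha$. If the worst-case error is $\epsilon$, Lemma 1 shows that histories in $\mathcal B$ with equal memory are within $O(\epsilon/\alpha^p)$ of each other.

With fewer than $N$ continuous registers, two antipodal points of the boundary of $\mathcal B$ have equal memory. Hence $\epsilon=\Omega(\alpha^p)$. Theorem 1 supplies the matching algorithm.

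Finally, if $\epsilon=O(\alpha^{p+1})$, each memory state covers a subset of $\mathcal B$ of diameter $O(\alpha)$. This requires $\Omega(\alpha^{-N})$ states. ∎

For $p=2$, every continuous algorithm with fewer than $2d(d+1)$ registers has worst-case error $\Omega(\alpha^2)$. True online TD(λ) attains $O(\alpha^2)$ with $2d+1$ registers.

### 4.3. Exact Equivalence

**Theorem 3** *For every $\alpha>0$, $0<\lambda<1$ and $0<\gamma\le1$, a continuous algorithm that always outputs $w_T$ needs at least $(d+1)t$ registers at time $t$.*

**Proof** By (5) and (6), with $f$ small, the memory determines the untruncated pair $(A_t,B_t)$. It suffices to find an interior admissible history at which $h\mapsto(A_t,B_t)$ has an injective derivative. The memory is then injective on a ball in $\mathbb R^{(d+1)t}$, and the Borsuk–Ulam theorem applies.

First set $\alpha=0$ in (4), and take the $x_k$ distinct and nonzero. Suppose that the derivative vanishes in a direction $(\dot x,\dot r)$. We have
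$$1+\xi^\top B_t=\prod_{k<t}(1+\xi^\top x_k),$$
and these factors are pairwise coprime. Differentiating shows that $1+\xi^\top x_k$ divides $\xi^\top\dot x_k$, so $\dot x_k=0$. The coefficient of $r_k$ in $A_t$ is $(I+x_{t-1}\xi^\top)\cdots(I+x_{k+1}\xi^\top)x_k$, which has degree exactly $t-1-k$. These degrees are distinct, so $\dot r=0$.

The derivative remains injective for all small step-sizes. Moreover, (4) gives
$$A_t(\xi;\alpha,\tau x,r)=\tau A_t(\tau\xi;\tau^2\alpha,x,r),$$
and likewise for $B_t$. For any given $\alpha$, the history $(\tau x,0)$ with $\tau>0$ small is therefore as required. ∎

A single tabular state already shows this effect. Let $\phi_k=1$ until termination, and let $0<\alpha<1$. Continuing with zero rewards for different lengths of time reveals $W_t(0,\psi)$ at infinitely many $\psi$. The coefficient of $\rho_k^0$ in this polynomial has degree $t-1-k$. An exact algorithm's memory must therefore determine every past reward.

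## 5. Constant Accuracy at a Fixed Step-Size

The preceding bounds concern errors that tend to zero. We now construct episodes in which (2) acts as an addressable memory. A prefix stores many vectors, a suffix selects one, and the selected vector appears in $w_T$ with constant magnitude.

In this section $d\ge4$, $0<\alpha\le1$, $\lambda\le\gamma$, and $\alpha H$ exceeds a sufficiently large absolute constant. Then $\lambda\ge1/2$, and $1\ge cH\ge\lambda/(1+\lambda)\ge1/3$.

### 5.1. The Episodes

Set
$$\varepsilon=10^{-3},\quad\eta=10^{-5},\quad\mu=10^{-6},\quad\varepsilon_i=\varepsilon(2/3)^i,\quad\nu=\frac1{\alpha H},\quad L=\lceil20/\alpha\rceil.$$
We choose an integer $1\le m\le d/2-1$ below, and put $n=2^m$. Coordinate $0$ holds a sign, coordinates $1,\dots,m$ are *address* coordinates, and the remaining $D\ge d/2$ are *data* coordinates. Write $\mathbf 1_i$ for the $i$-th unit vector. All rewards are zero, and $\theta_0=\mathbf 1_0$.

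**The suffix.** The prefix has length $t\le\mu H$ and is followed by $\phi_t=0$. For a query $s\in\{0,1\}^m$, let
$$\psi^s=\varepsilon\mathbf 1_0+\sum_{i=1}^ms_i\varepsilon_i\mathbf 1_i.$$
The episode ends with $\lceil H\rceil$ states whose feature vector is $f=\psi^s/(cH(1-\beta^{\lceil H\rceil}))$. Then $\|f\|\le1$ and $q_t=\psi^s$. In the suffix, $q_k$ is $f$ times a number in $[0,1]$. The suffix therefore only shrinks the component of the weights along $\psi^s$, and leaves the data weights unchanged.

**The prefix.** Let $\pi_k$ denote coordinate $0$ of $q_k$. We use five kinds of segment.

- A *pulse* on $i$ with amplitude $h\in[-1,1]$ has $L$ features $-\beta^Lh\mathbf 1_i$, followed by $L$ features $h\mathbf 1_i$.
- A *write* on $i$ has $\lceil1/\varepsilon_i\rceil$ pulses of amplitude $1$, followed by one pulse of adjustable amplitude.
- A *transfer* for $i$ has $L_i=\lceil4/(\alpha\varepsilon^2\varepsilon_i)\rceil$ steps with $\phi_k=\pi_k\mathbf 1_0$.
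- A *flip* on $i$ is a write, a transfer, and a second write.
- *Data block* $j$ has $L$ steps with $\phi_k=v_j/(\alpha L\pi_k)$, where $v_j$ lies in the data coordinates.

The prefix consists of data blocks $0,\dots,n-1$, with one flip between consecutive blocks. The flipped indices follow the reflected Gray code. This code starts at $0$, visits every element of $\{0,1\}^m$, and changes bit $i$ exactly $2^{m-i}$ times.

A flip on $i$ takes $O((3/2)^i/\alpha)$ steps, so $t\le C_1n/\alpha$ for an absolute constant $C_1$. Take the largest $m\le d/2-1$ with $C_12^m\le\mu\alpha H$. Then
$$t\le\mu H,\qquad n=\Omega\big(\min\{\alpha H,2^{d/2}\}\big),\qquad n\nu\le\alpha t\nu\le\mu.\tag{8}$$

The use of $\pi_k$ in these definitions is not circular. Working backward from $\pi_t=\varepsilon$, (1) gives $\pi_{k-1}=\gamma\pi_k$ if $k$ is a transfer step, and $\pi_{k-1}=\beta\pi_k$ otherwise. Thus $\pi_k$ is nondecreasing, lies in $[(1-\mu)\varepsilon,\varepsilon]$, and depends on neither the query nor the data.

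The $\beta$-discounted sum of the features of a pulse is zero. Outside pulses on $i$, coordinate $i$ of $q_k$ is therefore exactly
$$q_{k,i}=\beta^{t-k}s_i\varepsilon_i.\tag{9}$$
Inside such a pulse there is an extra term, due to that pulse alone, of size at most $2Lc\le\mu$. In all cases $|q_{k,i}|\le2\varepsilon$.

### 5.2. Changing the Sign

We choose the amplitudes so that a flip on $i$ negates weight $0$ when $s_i=1$ and preserves it when $s_i=0$.

During the flip, call weights $0$ and $i$ respectively $X$ and $Y$. No other weight changes. Let the *disturbance* $\zeta_k$ be the contribution of all other coordinates to $q_k^\top w_k$. A write step with feature $h_k\mathbf 1_i$ performs
$$Y\leftarrow\big(1-\alpha h_k(h_k-q_{k,i})\big)Y+\alpha h_k(\pi_kX+\zeta_k).\tag{10}$$
A transfer step performs
$$X\leftarrow X+\alpha\pi_k(q_{k,i}Y+\zeta_k).\tag{11}$$

**Lemma 3** *Let $\tau_i=2e^{-20/\varepsilon_i}$. If a write starts at $Y_0$ and has $|\pi_kX+\zeta_k|\le F$, then $|Y|\le2|Y_0|+88F$ throughout, and $|Y|\le\tau_i|Y_0|+88F$ at its end.*

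*If $X=\pm1$, $|Y_0|\le\varepsilon$ and $\zeta_k=0$, then every final value in $[-0.9\varepsilon,0.9\varepsilon]$ is attained by some amplitude.*

**Proof** In a pulse of amplitude $\pm1$, the multiplier of $Y$ in (10) has absolute value at most $1-\alpha/2$. Each such pulse contracts the initial value by at least $e^{-20}$, and a run of them accumulates input at most $2F$. For any amplitude, the multiplier has absolute value at most $1+\alpha\varepsilon^2$. Since $2\alpha L\le42$, the last pulse amplifies by at most $2$ and accumulates input at most $84F$. This proves the bounds.

For the second claim, take the last amplitude to be $h=\pm1$. We have $|Y|\le90\varepsilon$ throughout. In the last $L$ steps, $Y-hX\varepsilon$ contracts by $1-\alpha/2$ per step, with input at most $\alpha(\mu\varepsilon+2\varepsilon^2)$. Its final size is at most $91\varepsilon e^{-10}+2\mu\varepsilon+4\varepsilon^2<\varepsilon/10$. The intermediate value theorem, applied to $h\in[-1,1]$, finishes the proof. ∎

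Suppose that $s_i=1$ and there is no disturbance. By (9) and (11), the transfer adds $\Gamma Y$ to $X$, where $3/\varepsilon\le\Gamma\le5/\varepsilon$. Using Lemma 3, fix the two adjustable amplitudes of each flip so that its three parts carry $(X,Y)$ along
$$(1,0)\ \to\ (1,-2/\Gamma)\ \to\ (-1,-2/\Gamma)\ \to\ (-1,0).\tag{12}$$
The same amplitudes are used for every query and all data.

**Lemma 4** *Suppose that $|\zeta_k|\le\nu$ during a flip on $i$. If $s_i=1$, suppose also that $|Y|\le100\nu$ at its start. Then the flip multiplies $X$ by $(-1)^{s_i}$, up to an additive error of at most $\alpha L_i\nu$, and $|X|$ never exceeds its initial value by more than this amount. If $s_i=1$, then $|Y|\le100\nu$ at its end.*

**Proof** The disturbance during the transfer changes $X$ by at most $\alpha L_i\varepsilon\nu\le5\nu/(\varepsilon\varepsilon_i)$. By (9), this settles the case $s_i=0$.

Let $s_i=1$. By linearity, the trajectory is the initial $X$ times the trajectory (12), plus the response to the initial $Y$ and the disturbance. Along (12), the first coordinate stays in $[-1,1]$. It remains to bound the response.

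After the first write, the response is $(0,Y_1)$ with $|Y_1|\le89\nu$. During and after the transfer, its first coordinate $X_1$ satisfies
$$|X_1|\le\frac{445\nu}{\varepsilon}+\frac{5\nu}{\varepsilon\varepsilon_i}\le\frac{10\nu}{\varepsilon\varepsilon_i}\le\alpha L_i\nu.$$
Without disturbance, the second write maps $Y$ to $\kappa Y+\kappa'X$, where $|\kappa|\le\tau_i$. The last arrow of (12) forces $|\kappa'|=2|\kappa|/\Gamma\le\varepsilon\tau_i$. The final $|Y|$ is therefore at most
$$89\tau_i\nu+10\tau_i\nu/\varepsilon_i+88\nu\le100\nu.\qquad∎$$

### 5.3. Storing and Retrieving Data

Let $\chi_j(s)$ be the product of $(-1)^{s_i}$ over the flips before block $j$. Because the Gray code visits every word once, $(\chi_j(s))$ is an $n\times n$ Hadamard matrix. Given strings $Z_s\in\{\pm1\}^D$, one for each query, define
$$v_j=\frac{\eta}{n\sqrt D}\sum_s\chi_j(s)Z_s.$$
Orthogonality gives
$$\sum_j\chi_j(s)v_j=\frac{\eta Z_s}{\sqrt D},\qquad\sum_j\|v_j\|^2=\eta^2.\tag{13}$$
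In particular, all data features have norm below $1$. Call $Z$ *good* if $\|\sum_{j<l}\chi_j(s)v_j\|\le6\eta$ for all $s$ and $l\le n$.

**Lemma 5** *A uniformly random $Z$ is good with probability at least $0.999$. For good $Z$ and every query $s$, the data part of $w_T$ is within $\eta/100$ of $\eta Z_s/\sqrt D$, and every weight stays in $[-4,4]$ throughout the episode.*

**Proof** *Most $Z$ are good.* The coordinates of a partial sum are independent. Each is $\eta/\sqrt D$ times a Rademacher sum $U$ of variance $l/n\le1$, and such a sum satisfies $\mathbb E e^{U^2/4}\le\sqrt2$. By Markov's inequality, the norm exceeds $6\eta$ with probability at most $2^{D/2}e^{-9D}$. A union bound over $n^2\le4^D$ pairs $(s,l)$ gives $(4\sqrt2e^{-9})^D<0.001$.

*The disturbance is small.* Fix a good $Z$. Put $y_k=v_j/L$ in block $j$, and $y_k=0$ elsewhere. Goodness for $s=0$ bounds the sum of the $y_k$ over any interval by $12\eta$. The data part of $q_k$ is
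$$q_k^{\rm dat}=\frac c\alpha\sum_{k<l<t}\frac{\beta^{l-k-1}}{\pi_l}\,y_l.$$
The coefficients inside the sum are positive, nonincreasing in $l$, and at most $2/\varepsilon$. Summation by parts gives $\|q_k^{\rm dat}\|\le24\eta\nu/\varepsilon\le\nu/4$.

We prove two statements by induction over the prefix:

1. $\|w_k^{\rm dat}\|\le7\eta$.
2. Each address weight with $s_i=1$ has size at most $100\nu$ outside its own flips.

While they hold, (9) shows that the data coordinates and the address coordinates not being flipped contribute at most
$$7\eta\nu/4+100\nu\sum_{i\ge1}\varepsilon_i\le\nu$$
to $q_k^\top w_k$. So Lemma 4 applies to each flip and preserves statement 2. It also shows that weight $0$ in block $j$ equals $\chi_j(s)(1+\omega_j)$, where $\omega_0=0$ and $\sum_j|\omega_{j+1}-\omega_j|\le\alpha t\nu\le\mu$.

*The data add up.* A step of block $j$ changes the data weights by
$$\chi_j(s)y_k+\omega_j\chi_j(s)y_k+\alpha\zeta_k\phi_k-\alpha\phi_k\phi_k^\top w_k,$$
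where now $\zeta_k$ is the contribution of all coordinates except $0$, and $|\zeta_k|\le\nu$. Partial sums of the first term have norm at most $6\eta$. Using $\|\phi_k\|\le2\|v_j\|/(\alpha L\varepsilon)$, (8) and (13), the partial sums of the other three terms are bounded respectively by
$$12\mu\eta,\qquad\frac{2\nu}{\varepsilon}\eta\sqrt n\le\frac{2\mu\eta}{\varepsilon},\qquad7\eta\cdot\frac{\eta^2}{5\varepsilon^2}.$$
The first of these follows from summation by parts, and the second from the Cauchy–Schwarz inequality. Their total is below $\eta/100$. This preserves statement 1 and, by (13), proves the claim about $w_T$.

*The weights stay bounded.* In the prefix, weight $0$ has size at most $1+\mu$, so Lemma 3 applies with $F=3\varepsilon$. By induction, every address weight has size at most $1/2$ after each write and at most $2$ during it. Finally, $|w_t^\top\psi^s|\le2\varepsilon\le2\|\psi^s\|$, so the suffix moves the weights by at most $2$. ∎

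These lemmas give the last lower bound.

**Theorem 4** *There are absolute constants $C_0,c_2>0$ with the following property. Let $d\ge4$, $0<\alpha\le1$, $0<\lambda<1$, $\lambda\le\gamma\le1$, $\alpha H\ge C_0$ and $\theta_0=\mathbf 1_0$. Consider the episodes of length at most $2H$, with zero rewards, in which every weight of (2) stays in $[-4,4]$. A randomized algorithm that has error at most $10^{-6}$ with probability at least $2/3$ on each of them needs at least*
$$c_2\,d\,\min\{\alpha H,\,2^{d/2}\}$$
*bits of memory.*

**Proof** Draw $Z$ uniformly and run the algorithm on its prefix, which does not depend on the query. To recover an entry of $Z_s$ from the memory at time $t$, supply the suffix for $s$ and read the sign of the corresponding output coordinate.

If $Z$ is good and the algorithm succeeds, the data part of its output is within $0.11\eta$ of $\eta Z_s/\sqrt D$. At most a fraction $0.11^2<0.02$ of its signs are then wrong. A uniformly chosen entry of $Z$ is thus recovered with probability at least $0.999\cdot\frac23\cdot0.98>0.6$.

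The $nD$ entries are independent. Given the algorithm's random bits, the mutual information between the memory and $Z$ is therefore at least the sum of the mutual informations with the individual entries. By Fano's inequality and concavity of the binary entropy $h_2$, this sum is at least $(1-h_2(0.6))nD$. Now apply (8) and $D\ge d/2$. ∎

For fixed $\alpha$ and large $H\le2^{d/2}$, the bound is $\Omega(dH)$ bits. This is a constant number of bits for every feature value in the episode.

## 6. Conclusion

We determined the memory that a continuous algorithm needs to match the conventional forward view to any order in the step-size, for linear features and $0<\lambda<1$. True online TD(λ) begins a hierarchy in which order $p$ costs exactly $N(d,p)$ registers, and exact agreement costs as much as storing the history. With long traces, constant accuracy is expensive too. The change that van Seijen and Sutton made to the bootstrapping weights was therefore essential to an exact algorithm with linear memory.

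These are worst-case results about reproducing a forward view, and they do not say which view learns better. We have not optimized the constants in Theorem 4, and we do not know whether its dependence on small $\alpha$ is tight.
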